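\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,times}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=gray]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}{Problem}

\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\bigo}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Reconstruction of Spherical Harmonic Expansions\\ without Matrix Concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zandieh, Han and Avron proved that kernel least squares on uniformly random points recovers the degree-$q$ spherical harmonic expansion of any $f\in L^2(\Sp)$, in any dimension, from a nearly optimal number of samples. We give a short, self-contained proof of their theorem for the same algorithm. Earlier proofs use a matrix concentration inequality to compare the sample Gram matrix with its expectation. We show that this comparison is unnecessary. A much weaker lower bound on the Gram matrix follows from the Kaczmarz iteration and the Cauchy--Schwarz inequality, and a leave-one-out argument turns it into the full error guarantee. The only probabilistic inequality we use is Markov's.
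\end{abstract}

\section{Introduction}

A standard way to approximate a function from finitely many of its values is to fit a member of a low-dimensional space by least squares. On the unit sphere $\Sp\subset\RR^d$, the natural spaces consist of spherical harmonics. Every $f\in L^2(\Sp)$ is an orthogonal sum $\sum_{\ell\ge0}f_\ell$ of harmonics of degree $\ell$, and the partial sum $f^{(q)}=\sum_{\ell\le q}f_\ell$ is its best approximation of degree at most $q$. Samples of $f$ also contain the tail $f-f^{(q)}$, about which nothing is assumed. This leads to the following task, studied by Zandieh, Han and Avron~\cite{ZHA22}.

\begin{problem}[Informal Version of Problem~\ref{prob:formal}]\label{prob:informal}
From few values of $f\in L^2(\Sp)$, compute $f^{(q)}$ up to a squared error that is at most an $\epsilon$ fraction of the energy in the tail.
\end{problem}

\subsection{Our Main Results}

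Let $\beta=\beta_{q,d}$ be the dimension of the space of spherical harmonics of degree at most $q$. Our contribution is a simpler proof of the main theorem of~\cite{ZHA22}, in the following form.

\begin{theorem}[Informal Version of Theorem~\ref{thm:main}]
Kernel least squares on $s=\bigo(\beta\log\beta+\beta/(\epsilon\delta))$ uniformly random points solves Problem~\ref{prob:informal} with probability at least $1-\delta$, in time $\bigo(s^2d+s^\omega)$.\footnote{Here $\omega>2$ is any exponent for which $s\times s$ matrices can be multiplied in $\bigo(s^\omega)$ operations.}
\end{theorem}

This includes the bound $s=\bigo(\epsilon^{-2}\beta(\log\beta+\delta^{-1}))$ of \cite[Theorem~14]{ZHA22}. To describe the proof, let $A$ be the $\beta\times\beta$ sample Gram matrix, scaled so that each point contributes a rank-one projection. Its expectation is $(s/\beta)I$, and earlier proofs show that $A$ is at least a constant multiple of this. We need only $A\succeq8I$, however large $s/\beta$ is. There are two steps.
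\begin{enumerate}
\item Shrinking a vector along each sampled direction in turn nearly annihilates it. So no vector is nearly orthogonal to all these directions, and $A\succeq8I$ (Lemma~\ref{lem:stability}).
\item If $A\succeq8I$, one more sample point has little influence on the fit. Its residual then reflects the error of the fit, and by symmetry this residual is small (Lemma~\ref{lem:loo}).
\end{enumerate}
The two proofs take about a page together and use no trace inequality or matrix exponential. For completeness we also recall the lower bound of~\cite{ZHA22}, which shows that the sample size is nearly optimal.

\begin{theorem}[Informal Version of Theorem~\ref{thm:lower}]
Problem~\ref{prob:informal} cannot be solved with fewer than $\beta$ samples.
\end{theorem}

\subsection{Related Work}

The proof in~\cite{ZHA22} follows the framework of~\cite{AKM19}. It computes the leverage function of a projection operator, applies a Bernstein inequality for random operators, and derives an affine embedding. The simplest earlier proof we know combines the addition theorem with the argument of Cohen, Davenport and Leviatan~\cite{CDL13}. There, the matrix Chernoff bound gives $A\succeq(s/2\beta)I$, and a variance computation finishes the proof. That argument already gives $s=\bigo(\beta\log\beta+\beta/(\epsilon\delta))$, so we do not claim this bound as new. See also~\cite{CP19} and the recent survey~\cite{KU26}.

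The argument of~\cite{CDL13} takes only a few lines once the matrix Chernoff bound is granted, but that bound carries the difficulty. Its usual proofs combine the matrix Laplace transform with the Golden--Thompson inequality~\cite{AW02} or Lieb's concavity theorem~\cite{Tro12}. Other routes to matrix concentration use symmetrization and a matrix Khintchine inequality~\cite{Tro16}, or exchangeable pairs and trace inequalities~\cite{MJC14}. Our proof does without both the matrix Chernoff bound and its conclusion.

Both of our steps adapt known ideas. The contraction in Lemma~\ref{lem:stability} is the randomized Kaczmarz estimate of Strohmer and Vershynin~\cite{SV09}, and the Cauchy--Schwarz step after it is of the kind used to prove the quantum union bound~\cite{Sen12,Gao15,OV21}. Epperly, Goldshlager and Webber~\cite{EGW24} obtain regression guarantees from the Kaczmarz iteration by using its averaged iterates as the estimator. Here the iteration appears only in the analysis.

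Leave-one-out analysis of least squares appears in the work of Forster and Warmuth~\cite{FW02}. The result closest to Lemma~\ref{lem:loo} is due to Va\v{s}kevi\v{c}ius and Zhivotovskiy \cite[Theorem~2.2]{VZ20}, who bound the risk of ridge regression by a bias term plus the expected product of leverage and squared noise. Mourtada and Rosasco~\cite{MR22} use exchangeability to avoid matrix concentration for well-specified ridge regression. Their bounds also have a bias term, which depends on the size of the signal and which Problem~\ref{prob:informal} does not allow. To our knowledge, what is new here is to combine the two steps into a relative-error guarantee for unregularized least squares.

\section{Mathematical Preliminaries}

Fix $d\ge2$ and $q\ge0$. For a function $g$ on $\Sp$ we write $\|g\|^2=\E\,g(w)^2$, with $w$ uniform on $\Sp$. Using surface measure instead would scale both sides of our guarantee equally. The Euclidean norm is $|\cdot|$ and the Frobenius norm is $\|\cdot\|_F$. For symmetric matrices, $A\succeq A'$ means that $A-A'$ is positive semidefinite.

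The space $\Hc_\ell$ of \emph{spherical harmonics} of degree $\ell$ consists of the restrictions to $\Sp$ of the homogeneous harmonic polynomials of degree $\ell$. These spaces are mutually orthogonal. Let $\alpha_{\ell,d}=\dim\Hc_\ell$, let $\Hc^{(q)}=\bigoplus_{\ell\le q}\Hc_\ell$, and let $\beta=\sum_{\ell\le q}\alpha_{\ell,d}$. The function $f^{(q)}$ is the orthogonal projection of $f$ onto $\Hc^{(q)}$.

\subsection{Gegenbauer Polynomials and the Feature Map}

The \emph{Gegenbauer polynomials} $P_d^\ell$ are the orthogonal polynomials for the weight $(1-t^2)^{(d-3)/2}$ on $[-1,1]$, normalized by $P_d^\ell(1)=1$. The error analysis uses one classical fact about them.

\begin{theorem}[Addition Theorem, {\cite[Theorem~2.9]{AH12}}]\label{thm:addition}
If $(y_j^\ell)_j$ is an orthonormal basis of $\Hc_\ell$, then $\sum_j y_j^\ell(\sigma)\,y_j^\ell(w)=\alpha_{\ell,d}\,P_d^\ell(\ip{\sigma}{w})$ for all $\sigma,w\in\Sp$.
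\end{theorem}

Put $k(t)=\sum_{\ell\le q}\alpha_{\ell,d}P_d^\ell(t)$, so that $k(1)=\beta$. List the basis functions of degree at most $q$ as $y_1,\dots,y_\beta$, and define $\phi(w)=\beta^{-1/2}(y_1(w),\dots,y_\beta(w))$. Theorem~\ref{thm:addition} and orthonormality give
\begin{equation}\label{eq:features}
\ip{\phi(\sigma)}{\phi(w)}=\frac{k(\ip{\sigma}{w})}{\beta},\qquad
|\phi(w)|=1,\qquad
\E_w\ip{v}{\phi(w)}^2=\frac{|v|^2}{\beta}\quad(v\in\RR^\beta).
\end{equation}
The algorithm will never need to compute $\phi$.

\section{Reconstruction of $L^2(\Sp)$ Functions via Least Squares}

We now state the task precisely.

\begin{problem}\label{prob:formal}
Given $\epsilon\in(0,1]$ and access to point values of $f\in L^2(\Sp)$, return $y\in\Hc^{(q)}$ with\footnote{An upper bound on $\epsilon$ is implicit in~\cite{ZHA22}, since for large $\epsilon$ the sample size there drops below $\beta$. Any other fixed upper bound changes only the constants.}
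\begin{equation}\label{eq:goal}
\|y-f^{(q)}\|^2\le\epsilon\,\|f-f^{(q)}\|^2.
\end{equation}
\end{problem}

Write $f^{(q)}=\ip{\theta}{\phi(\cdot)}$ with $\theta\in\RR^\beta$. Let $r=f-f^{(q)}$ be the tail and $B=\|r\|^2$ its energy. Since $r$ is orthogonal to $\Hc^{(q)}$,
\begin{equation}\label{eq:tail}
\E_w\,[r(w)\phi(w)]=0.
\end{equation}
For independent uniform points $w_1,\dots,w_s$, set
\[
u_i=\phi(w_i),\qquad r_i=r(w_i),\qquad A=\sum_{i=1}^s u_iu_i^\top,\qquad b=\sum_{i=1}^s r_iu_i.
\]
Let $\Ec$ be the event $A\succeq8I$, and let $\gamma=1-\Pr[\Ec]$. Define $x=A^{-1}b$ on $\Ec$ and $x=0$ otherwise. On $\Ec$, the least-squares fit to the values $f(w_i)=\ip{\theta}{u_i}+r_i$ has coefficient vector $\theta+x$. By~\eqref{eq:features}, its squared distance from $f^{(q)}$ is $|x|^2/\beta$. It therefore suffices to bound $\gamma$ and $\E|x|^2$.

\subsection{Weak Stability via the Kaczmarz Iteration}

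\begin{lemma}[Weak Stability]\label{lem:stability}
We have $\gamma\le4\beta\,e^{-s/(32\beta)}$.
\end{lemma}

\begin{proof}
Let $\eta=1/32$ and $T=(I-\eta u_su_s^\top)\cdots(I-\eta u_1u_1^\top)$. For a unit vector $v$, we compute $Tv=v_s$ by the iteration
\[
v_0=v,\qquad c_i=\ip{u_i}{v_{i-1}},\qquad v_i=v_{i-1}-\eta c_iu_i.
\]
Since $|u_i|=1$,
\begin{equation}\label{eq:step}
|v_i|^2=|v_{i-1}|^2-(2\eta-\eta^2)c_i^2\le|v_{i-1}|^2-\eta c_i^2.
\end{equation}
If $v$ is fixed, then $u_i$ is independent of $v_{i-1}$, so $\E c_i^2=\E|v_{i-1}|^2/\beta$ by~\eqref{eq:features}. Hence $\E|Tv|^2\le(1-\eta/\beta)^s$. Summing over an orthonormal basis gives $\E\|T\|_F^2\le\beta e^{-\eta s/\beta}$. By Markov's inequality, $\|T\|_F\le1/2$ except with probability at most $4\beta e^{-\eta s/\beta}$.

Suppose that $\|T\|_F\le1/2$, and let $v$ now be any unit vector. Summing~\eqref{eq:step} gives $\eta\sum_ic_i^2\le1$, so by Cauchy--Schwarz,
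\[
\frac12\le\ip{v}{v-Tv}=\eta\sum_{i=1}^sc_i\ip{u_i}{v}\le\Big(\eta\sum_{i=1}^s\ip{u_i}{v}^2\Big)^{1/2}=\big(\eta\,v^\top Av\big)^{1/2}.
\]
Thus $v^\top Av\ge1/(4\eta)=8$ for every unit vector $v$.
\end{proof}

\subsection{Accuracy via One Additional Sample}

The direct estimate $|x|\le|b|/8$ is too weak, because $\E|b|^2=sB$ grows with $s$. Instead, we test the fit at a fresh point.

\begin{lemma}[Leave-One-Out Bound]\label{lem:loo}
We have $\E|x|^2/\beta\le(2\gamma+8\beta/s)\,B$.
\end{lemma}

\begin{proof}
Draw one more independent uniform point $w_0$, and let $u_0=\phi(w_0)$ and $r_0=r(w_0)$. Let $\Pi$ be the orthogonal projection of $\RR^{s+1}$ onto the column space of the matrix with rows $u_0^\top,\dots,u_s^\top$. Let $h=\Pi_{00}\ge0$ be the leverage of the new point, and let $\rho=(I-\Pi)(r_0,\dots,r_s)^\top$ be the vector of residuals.

\emph{Symmetry.} We have $\sum_i\rho_i^2\le\sum_ir_i^2$ and $\sum_i\Pi_{ii}\le\beta$. As the $s+1$ points are exchangeable, $\E\rho_0^2\le B$ and $\E h\le\beta/s$. Moreover, $\Pi$ projects onto the range of the matrix $(\ip{u_i}{u_j})_{i,j=0}^s$, which by~\eqref{eq:features} is unchanged when all the points are rotated together. So $\E[h\mid w_0]$ is a rotation-invariant function of $w_0$, that is, a constant. Hence $\E[hr_0^2]=B\,\E h$, and
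\begin{equation}\label{eq:upper}
\E\big[\rho_0^2+4hr_0^2\big]\le B+4B\beta/s.
\end{equation}

\emph{Refitting.} Fix $w_1,\dots,w_s$ for which $\Ec$ holds, and let $p=\ip{u_0}{x}$ and $M=A+u_0u_0^\top$. Then $h=u_0^\top M^{-1}u_0\le1/8$. Also $\rho_0=r_0-\ip{u_0}{x'}$, where $x'=M^{-1}(b+r_0u_0)$ is the fit to all of $r_0,\dots,r_s$. From $Mx=b+pu_0$ we get $x'=x+(r_0-p)M^{-1}u_0$, and so $\rho_0=(1-h)(r_0-p)$. Using $(1-h)^2\ge1-2h$ and $(r_0-p)^2\le2r_0^2+2p^2$, we obtain
\[
\rho_0^2\ge(r_0-p)^2-4hr_0^2-4hp^2\ge r_0^2-2r_0p+\tfrac12p^2-4hr_0^2.
\]
Now average over $w_0$. We have $\E_{w_0}[r_0p]=0$ by~\eqref{eq:tail} and $\E_{w_0}p^2=|x|^2/\beta$ by~\eqref{eq:features}. Therefore
\[
\E_{w_0}\big[\rho_0^2+4hr_0^2\big]\ge B\,\mathbf{1}_{\Ec}+\frac{|x|^2}{2\beta}.
\]
This also holds outside $\Ec$, where the right side is zero. Averaging over $w_1,\dots,w_s$ and comparing with~\eqref{eq:upper} gives $(1-\gamma)B+\E|x|^2/(2\beta)\le B+4B\beta/s$, which is the claim.
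\end{proof}

\subsection{Efficient Solution via the Kernel Matrix}

Algorithm~\ref{alg:main} is Algorithm~1 of~\cite{ZHA22}. We omit the scalar factors that appear there in $K$, $F$ and $y$, since they cancel.

\begin{algorithm}[h]
\caption{Kernel Least Squares on the Sphere~\cite{ZHA22}}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{input:} degree $q$, sample size $s$
\State Draw $w_1,\dots,w_s$ independently and uniformly from $\Sp$
\State Form $K=\big(k(\ip{w_i}{w_j})\big)_{i,j=1}^s$ and $F=\big(f(w_i)\big)_{i=1}^s$
\State Compute $z=K^\dagger F$, where $K^\dagger$ is the Moore--Penrose pseudoinverse
\State \textbf{return} the function $y(\sigma)=\sum_{j=1}^sz_j\,k(\ip{w_j}{\sigma})$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Reconstruction from Uniform Samples]\label{thm:main}
Let $f\in L^2(\Sp)$, $\epsilon\in(0,1]$ and $\delta\in(0,1)$, and suppose that
\begin{equation}\label{eq:samples}
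s\ge32\,\beta\log\beta+\frac{100\,\beta}{\epsilon\delta}.
\end{equation}
Then Algorithm~\ref{alg:main} returns $y\in\Hc^{(q)}$ which, with probability at least $1-\delta$, satisfies
\[
\|y-f^{(q)}\|^2\le\epsilon\,\|f-f^{(q)}\|^2.
\]
The algorithm makes $s$ queries to $f$. If evaluating a Gegenbauer polynomial has unit cost, it runs in time $\bigo(s^2d+s^\omega)$, and each value $y(\sigma)$ can be computed in time $\bigo(sd)$.
\end{theorem}

\begin{proof}
Let $U$ be the matrix with rows $u_1^\top,\dots,u_s^\top$. By~\eqref{eq:features}, $K=\beta UU^\top$ and
\[
y=\ip{U^\top(UU^\top)^\dagger F}{\phi(\cdot)}=\ip{U^\dagger F}{\phi(\cdot)}\in\Hc^{(q)}.
\]
On $\Ec$ we have $U^\dagger F=A^{-1}U^\top F=\theta+x$, so $\|y-f^{(q)}\|^2=|x|^2/\beta$. By Lemma~\ref{lem:loo} and Markov's inequality, the failure probability is at most
\[
\gamma+\Pr\big[\,|x|^2/\beta>\epsilon B\,\big]\le\gamma+\frac{2\gamma+8\beta/s}{\epsilon}.
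\]
(If $B=0$, then $x=0$ almost surely, and the bound still holds.) By Lemma~\ref{lem:stability} and~\eqref{eq:samples}, we have $\gamma\le4e^{-3/(\epsilon\delta)}\le\epsilon\delta/5$, because $e^{3t}\ge20t$ for $t\ge1$. Also $8\beta/s\le\epsilon\delta/10$. The failure probability is thus at most $\delta/5+2\delta/5+\delta/10<\delta$. The operation counts are verified in Appendix~\ref{app:time}.
\end{proof}

The choice $s=\lceil c\,\epsilon^{-2}\beta(\log\beta+\delta^{-1})\rceil$ of~\cite{ZHA22} satisfies~\eqref{eq:samples} for every $c\ge100$, so Theorem~\ref{thm:main} contains their Theorem~14. By orthogonality, it also gives their regression guarantee $\|y-f\|^2\le(1+\epsilon)\min_{g\in\Hc^{(q)}}\|g-f\|^2$.

\section{Lower Bound on the Sample Size}

The upper bound does not depend on this section. We condense the Gaussian argument of \cite[Theorem~15]{ZHA22}, which in turn follows~\cite{AKM19}.

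\begin{theorem}[Lower Bound]\label{thm:lower}
If a randomized algorithm makes at most $m<\beta$ possibly adaptive queries, then there is an $f\in\Hc^{(q)}$ on which it achieves~\eqref{eq:goal} with probability zero.
\end{theorem}

\begin{proof}
Take $f=\ip{\theta}{\phi(\cdot)}$ with $\theta\sim\mathcal{N}(0,I_\beta)$. The tail vanishes, so~\eqref{eq:goal} requires exact recovery of $\theta$. Fix the algorithm's random choices. Each query point is then determined by the earlier answers, and the answer to it is a linear functional of $\theta$. By induction, the law of $\theta$ given the first $i$ answers is a nondegenerate Gaussian on an affine subspace of dimension at least $\beta-i$. Given all the answers, this law has no atoms while the output is determined, so the success probability is zero. By Fubini's theorem, almost every $\theta$ gives the required $f$.
\end{proof}

\appendix

\section{Running Time of the Algorithm}\label{app:time}

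We count operations on real numbers, as in~\cite{ZHA22}. Drawing the points as normalized Gaussian vectors costs $\bigo(sd)$. To evaluate $k$ without summing $q+1$ terms, use $k(1)=\beta$ and the Christoffel--Darboux formula \cite[Theorem~3.2.2]{Sze75}, which here reads
\[
k(t)=\binom{q+d-2}{q}\,\frac{P_d^q(t)-P_d^{q+1}(t)}{1-t}\qquad(t\ne1).
\]
The two constants are computed once. Each kernel value then takes one inner product in $\RR^d$ and two Gegenbauer evaluations. So forming $K$ costs $\bigo(s^2d)$, and evaluating $y(\sigma)$ costs $\bigo(sd)$. Finally, a full-rank factorization $K=LR$ can be found in $\bigo(s^\omega)$ operations~\cite{IMH82}, and $K^\dagger=R^\top(RR^\top)^{-1}(L^\top L)^{-1}L^\top$ is obtained within the same bound. This completes the proof of Theorem~\ref{thm:main}.

\end{document}
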